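# Optimal Algorithms for Min-Min Optimization with Well-Conditioned Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

For a smooth and strongly convex function $f(x,y)$, the Block Accelerated Method (BAM) of Kovalev, Gasnikov and Malinovsky needs $\mathcal O(\sqrt{\kappa_x})$ calls of $\nabla_xf$ and $\mathcal O(\sqrt{\kappa_y})$ calls of $\nabla_yf$ per digit of accuracy. The value function $F(x)=\min_yf(x,y)$ may have a condition number $\kappa_F\ll\kappa_x$. We ask what it costs to exploit this, and we find that there is no gradual trade-off. The counts $(\sqrt{\kappa_F},\sqrt{\kappa_F\kappa_y})$ are attainable without extra logarithms. Conversely, any method that saves more than a constant factor of BAM's calls of $\nabla_xf$ must pay the whole product $\sqrt{\kappa_F\kappa_y}$.

This follows from a solution of the problem for any fixed number of blocks, with arbitrary oracle prices and a smoothness bound for each partial minimum. The optimal cost is a min-max value over labelled trees. One deterministic algorithm attains it, and the matching lower bound holds for all randomized algorithms.

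## 1 INTRODUCTION

There are two established ways to solve the *min-min* problem

$$\min_{x,y}f(x,y)$$

when $\nabla_xf$ is more expensive than $\nabla_yf$. The *nested* approach runs an accelerated method on $F(x)=\min_yf(x,y)$ and solves a problem in $y$ at every step. BAM [Kovalev et al., 2025] never solves these inner problems, and each block pays only for its own condition number. In terms of the block condition numbers $\kappa_x,\kappa_y$, BAM is optimal and dominates the nested approach.

That comparison bounds the smoothness constant of $F$ by that of $f(\cdot,y)$. However, variables are often eliminated precisely because $F$ is much smoother. For example, let

$$f(x,y)=\ell(x+y)+\tfrac{\mu}{2}\|x\|^2+\tfrac{\lambda}{2}\|y\|^2, \tag{1}$$

where $\ell$ is convex and $L$-smooth and $\mu\ll\lambda\ll L$. Then $\kappa_x\approx L/\mu$, while $\kappa_F\le 1+\lambda/\mu$. Can one method make as few calls of $\nabla_xf$ as the nested approach and as few calls of $\nabla_yf$ as BAM? If not, what lies between them? With more blocks, which should be eliminated, and in what order?

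### 1.1 PROBLEM SETUP AND OVERVIEW OF MAIN RESULT

We minimize a differentiable function $f(x_1,\dots,x_n)$ of $n\ge2$ finite-dimensional blocks. For $S\subseteq[n]$, we write $x_S$ for the blocks in $S$ and $x_{-S}$ for the others.

**Assumption 1.1.** The function $f(x)-\sum_i\frac{\mu_i}{2}\|x_i\|^2$ is convex, where $\mu_i>0$.

**Assumption 1.2.** For every $i$, every $S\subseteq[n]\setminus\{i\}$ and every vector $a$, the value function

$$f_{S,a}(x_{-S})=\min_{x_S}\{f(x)-\langle a,x_S\rangle\}$$

is $L_{i|S}$-smooth in $x_i$ when its other arguments are fixed. Here $L_{i|S}\in[\mu_i,\infty]$ and $L_{i|\varnothing}<\infty$.

An infinite constant means that nothing is assumed. The vector $a$ makes the class invariant under adding linear functions. For $f\in C^2$ with Hessian $H$, the assumption says that the Schur complement $H_{ii}-H_{iS}H_{SS}^{-1}H_{Si}$ is at most $L_{i|S}I$ everywhere. For $n=2$, keeping only $S=\varnothing$ gives the class of Kovalev et al. [2025], up to a factor of two.

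Put $k_{i|S}=\sqrt{L_{i|S}/\mu_i}$. From now on the blocks are rescaled so that all $\mu_i=1$. Given a starting point $x^0$, an *$\epsilon$-solution* is a point $\hat x$ with $\|\hat x-x^*\|\le\epsilon\|x^0-x^*\|$. A call of $\nabla_if$ has *price* $c_i>0$, and the cost of a run is the total price of its calls.

**Definition 1.3.** An *elimination tree* is a finite rooted tree whose nodes are labelled by blocks. The children of a node labelled $j$ have distinct labels, which form a set $S\not\ni j$, and the node has *weight* $k_{j|S}$. The cost of a path that starts at the root and ends at any node is

$$(\text{product of the weights on the path})\times(\text{smallest price on the path}).$$

The cost of the tree is the largest cost of such a path. Let $V_i$ be the least cost of a tree with root label $i$, and let $V=\max_iV_i$.

Our main result (Theorems 4.1 and 5.1) is the following. The lower bound requires $k_{i|S}^2\ge2n$, and the hidden constants depend only on $n$.

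$$\boxed{\text{The optimal cost of finding an $\epsilon$-solution is }\ \Theta\left(V\log\tfrac1\epsilon\right).}$$

For two blocks, write $\kappa_x=k_{x|\varnothing}^2$, $\kappa_y=k_{y|\varnothing}^2$, $\kappa_F=k_{x|y}^2$ and $\kappa_G=k_{y|x}^2$, where $G(y)=\min_xf(x,y)$. Corollary 5.3 shows that, up to absolute constants, each row below is attainable and every method is dominated by one of the rows. The common factor $\log\frac1\epsilon$ is omitted.

| Strategy | Calls of $\nabla_xf$ | Calls of $\nabla_yf$ |
|---|---|---|
| Eliminate nothing (BAM) | $\sqrt{\kappa_x}$ | $\sqrt{\kappa_y}$ |
| Eliminate $y$ | $\sqrt{\kappa_F}$ | $\sqrt{\kappa_F\kappa_y}$ |
| Eliminate $x$ | $\sqrt{\kappa_G\kappa_x}$ | $\sqrt{\kappa_G}$ |

### 1.2 RELATED WORKS

The closest work is that of Kovalev et al. [2025], who obtain the first row deterministically. Randomized coordinate methods give comparable counts for many blocks [Allen-Zhu et al., 2016, Nesterov and Stich, 2017]. Separate counts for separate oracles go back to gradient sliding [Lan, 2016]. They have recently been obtained for multiblock and nonlinearly coupled saddle-point problems [Nguyen et al., 2026, Podlipnova et al., 2026], and the latter work also uses a recursion with relative inner accuracy. The parameters in these bounds describe the objective or its terms, and do not capture the smoothness gained by partial minimization.

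That gain is well known in the literature on variable elimination [Aravkin et al., 2016, Ciaramella and Vanzan, 2024], which studies particular methods, including versions with inexact inner solves. The nested bound recorded by Kovalev et al. [2025] is

$$\mathcal O\left(\sqrt{\kappa_x}\log\tfrac1\epsilon\right)\text{ calls of }\nabla_xf\quad\text{and}\quad\mathcal O\left(\sqrt{\kappa_x\kappa_y}\log^2\tfrac1\epsilon\right)\text{ calls of }\nabla_yf.$$

Replacing $\kappa_x$ by $\kappa_F$ here is routine up to logarithms. For two blocks, the new part of our upper bound is therefore the removal of these logarithms. For three or more blocks, it improves on direct nesting by polynomial factors (Example 5.4).

The lower bounds we know for this problem treat one oracle at a time [Nesterov, 2018, Hanzely et al., 2021]. Such bounds cannot exclude the pair $(\sqrt{\kappa_F},\sqrt{\kappa_y})$, because each entry is attainable by itself. To our knowledge, the joint lower bound and the formula for $V$ are new.

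We borrow several tools:

- The relative error condition (4) is a variant of the inner condition of BAM.
- The inner algorithm combines the accelerated proximal method of Monteiro and Svaiter [2013] with accumulated regularization [Allen-Zhu, 2018, Lan et al., 2023].
- The hard instance has a geometric solution, as in Nesterov [2018]. It is hidden by random directions and flat regions, following Woodworth and Srebro [2016] and Carmon et al. [2020].

## 2 MAIN ALGORITHM

Order the blocks so that $c_1\le\dots\le c_n$. Let $V_i(p)$ be the value of $V_i$ for the *capped prices* $\min\{c_j,p\}$. The height of a tree is the largest number of nodes on a path from the root.

**Lemma 2.1.** *For any weights $k_{i|S}\ge1$, the value $V_i(p)$ is attained by a tree of height at most $n^2$. If $p\ge c_i$, then $V_i(p)=V_i$. If $p\le c_i$, then a tree with root label $i$ whose child subtrees have capped costs $W_j$, $j\in S$, has capped cost*

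$$k_{i|S}\max\{p,\ \max_{j\in S}W_j\}. \tag{2}$$

The algorithm takes in the blocks one at a time, from the cheapest to the most expensive. Let $J$ be the set of blocks taken so far. A *stepsize matrix* on $J$ has the form $T=\operatorname{diag}(\tau_jI)_{j\in J}$ with $\tau_j>0$, and we write $\|u\|_T^2=\langle u,Tu\rangle$.

The key fact is that cheap blocks need not be minimized out. A proximal step of the right length in those blocks already makes the next block smooth enough.

**Lemma 2.2.** *Let $J=\{1,\dots,i-1\}$ and $\tau_j\ge(c_i/V_j)^2$ for $j\in J$. For all $x,x'$, the vector $u=\nabla f(x)-\nabla f(x')$ satisfies*

$$\|u_i\|^2\le\Lambda_i\left(\langle u,x-x'\rangle+\|u_J\|_T^2\right),\qquad\Lambda_i=\left(n^{n^2}V_i/c_i\right)^2. \tag{3}$$

Proximal steps are computed inexactly. A *$T$-oracle on $J$* receives a point $z$ and an arbitrary gradient guess $h$. It returns a point $w$ with $w_{-J}=z_{-J}$, together with $g=\nabla_Jf(w)$, such that

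$$\|g+T^{-1}(w-z)_J\|_T\le\tfrac15\|g-h\|_T. \tag{4}$$

For $J=\varnothing$, the oracle returns $w=z$ at no cost.

Given a $T$-oracle $\mathcal P$ on $J$, the procedure $\mathrm{Extend}(\mathcal P,\tau)$ on $J\cup\{i\}$ acts on an input $(z,h)$ as follows. Set $g^0=h$. For $r=1,2$:

1. Call $\mathcal P$ with guess $g_J^{r-1}$ at the point obtained from $z$ by replacing $z_i$ with $z_i-\tau g_i^{r-1}$. This gives $w^r$ and $g_J^r$.
2. Compute $g_i^r=\nabla_if(w^r)$.

The output is $(w^2,g^2)$.

**Lemma 2.3.** *If (3) holds and $\tau\Lambda_i\le1/25$, then $\mathrm{Extend}(\mathcal P,\tau)$ is a $\operatorname{diag}(T,\tau I)$-oracle on $J\cup\{i\}$.*

The procedure $\mathrm{Stretch}(\mathcal P,t)$ of Section 3 turns a $T$-oracle into a $t^2T$-oracle. Our method alternates the two constructions.

> **Algorithm 1** Elimination Sliding Method
>
> **Parameters:** $\beta=5n^{n^2}$, $\ c_{n+1}=2V$
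>
> **Input:** $x^0$, $\epsilon\in(0,1)$
>
> 1. Let $\mathcal P_0$ be the oracle on $\varnothing$.
> 2. For $i=1,\dots,n$, define
> $$\mathcal P_i=\mathrm{Stretch}\left(\mathrm{Extend}\Big(\mathcal P_{i-1},\frac{c_i^2}{\beta^2V_i^2}\Big),\ \frac{\beta c_{i+1}}{c_i}\right).$$
> 3. For $r=1,\dots,\lceil\log\frac1\epsilon\rceil$, let $x^r$ be the point returned by $\mathcal P_n(x^{r-1},0)$.
> 4. Return the last point.

## 3 INNER ALGORITHM

Fix the blocks outside $J$ at their values in the input point, and let $\phi$ be the resulting function of $x_J$. Rescale the blocks in $J$ so that $T=I$. The given oracle $\mathcal P$ then guarantees $\|g+w-z\|\le\frac15\|g-h\|$.

We use two routines for functions $\psi=\phi+\frac\lambda2\|\cdot-b\|^2+\text{const}$ with $0<\lambda\le\frac14$.

- $\mathrm{Step}(\psi,v)$ sets $h=\lambda(b-v)$, calls $(w,g)=\mathcal P(v+h,h)$, and returns $w$. The gradient $\nabla\psi(w)=g+\lambda(w-b)$ is then known.
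- $\mathrm{Acc}(\psi,w,K)$ sets $u=w$ and $s=0$, repeats the following updates $K$ times, and returns $w$:

$$a\leftarrow\frac{1+\sqrt{1+4s}}2,\qquad w\leftarrow\mathrm{Step}\Big(\psi,\frac{sw+au}{s+a}\Big),\qquad u\leftarrow u-a\nabla\psi(w),\qquad s\leftarrow s+a.$$

> **Algorithm 2** $\mathrm{Stretch}(\mathcal P,t)$
>
> **Parameters:** $m=\lfloor\log_2t\rfloor-1$, $\ \lambda_r=4^r/t^2$
>
> **Input:** $z,h$
>
> 1. Set $\psi_0=\phi+\frac{\lambda_0}2\|\cdot-z\|^2$ and $w_0=\mathrm{Acc}(\psi_0,z-t^2h,\lceil768t\rceil)$.
> 2. For $r=1,\dots,m$, set $\psi_r=\psi_{r-1}+\frac{3\lambda_{r-1}}2\|\cdot-w_{r-1}\|^2$ and $w_r=\mathrm{Acc}(\psi_r,w_{r-1},\lceil16t/2^r\rceil)$.
> 3. Return $w=\mathrm{Step}(\psi_m,w_m)$ and $\nabla\phi(w)$.

**Theorem 3.1.** *If $\mathcal P$ is a $T$-oracle and $t\ge2$, then $\mathrm{Stretch}(\mathcal P,t)$ is a $t^2T$-oracle. It calls $\mathcal P$ at most $800t$ times.*

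The constant $\frac15$ in (4) is the same before and after each construction. This is why they can be composed without logarithmic losses.

## 4 TOTAL COMPLEXITY

One call of $\mathcal P_i$ costs about as much as one call of the next partial gradient, and its stepsizes are at least $(c_{i+1}/V_j)^2$. At the last level all stepsizes are at least $4$, so a single proximal step contracts the error.

**Theorem 4.1.** *Under Assumptions 1.1 and 1.2, Algorithm 1 returns an $\epsilon$-solution at a cost of at most*

$$2(3200\beta)^n\,V\left\lceil\log\tfrac1\epsilon\right\rceil.$$

The method uses no function values, and the order of its oracle calls is fixed in advance.

## 5 LOWER BOUND AND OPTIMAL TRADE-OFFS

In this section a method may be randomized, may query arbitrary points, and may choose blocks adaptively. Each call may also return the value of $f$.

**Theorem 5.1.** *Let $k_{i|S}^2\ge2n$ for all $i,S$, and let $0<\epsilon<e^{-4}$. There is a distribution over functions of a fixed finite dimension, all satisfying Assumptions 1.1 and 1.2, with the following property. Any method that starts from $x^0=0$ and has cost at most*

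$$\tfrac18(2n)^{-n^2/2}\,V\log\tfrac1\epsilon$$

*finds an $\epsilon$-solution with probability at most $1/4$.*

In the hard instance, all blocks act on one chain through finite differences. A block of price $p$ uses differences of length at most $p$, so every oracle advances along the chain by at most one position per unit of cost. A long difference is an average of short ones. Cheap blocks can therefore imitate expensive ones, which makes the value functions smooth.

For the rest of this section, keep the hypotheses of Theorem 5.1. Call $N\in(0,\infty)^n$ *attainable* if some method finds an $\epsilon$-solution of every instance, with probability at least $1/2$, using at most $N_i\log\frac1\epsilon$ calls of each $\nabla_if$.

**Corollary 5.2.** *Let $\mathcal R$ be the set of $N$ for which every block is the root of an elimination tree with this property: on each path from the root, the product of the weights is at most the largest $N_j$ on that path. There is a constant $C_n$ such that*

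$$N\in\mathcal R\ \Longrightarrow\ C_nN\text{ is attainable},\qquad N\text{ is attainable}\ \Longrightarrow\ C_nN\in\mathcal R.$$

*The set $\mathcal R$ is a union of orthants $\{N\ge N^0\}$ whose number is bounded in terms of $n$.*

Thus, for any fixed number of blocks, the Pareto frontier consists of boundedly many points up to constant factors.

**Corollary 5.3.** *Let $n=2$, $\kappa_x\le\kappa_F\kappa_y$ and $\kappa_y\le\kappa_G\kappa_x$. Up to absolute constant factors, $(N_x,N_y)$ is attainable if and only if it is coordinatewise at least one of*

$$(\sqrt{\kappa_x},\sqrt{\kappa_y}),\qquad(\sqrt{\kappa_F},\sqrt{\kappa_F\kappa_y}),\qquad(\sqrt{\kappa_G\kappa_x},\sqrt{\kappa_G}).$$

*If one of the two inequalities fails, the statement holds after its left side is replaced by its right side.*

For instance, let $(\kappa_F,\kappa_x,\kappa_y)=(K^2,K^4,K^6)$ and $\kappa_G=\kappa_y$. BAM has counts of order $(K^2,K^3)$. Any method with $N_x=o(K^2)$ needs $N_y=\Omega(K^4)$, and at that price $N_x=\mathcal O(K)$ is already possible.

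**Example 5.4.** Let $n=3$, and let the only finite constants be $k_{1|\{2\}}=k_{2|\varnothing}=K$ and $k_{1|\varnothing}=k_{3|\varnothing}=K^2$. Ignoring logarithms, the direct approaches give these counts:

- Eliminating nothing gives $(K^2,K,K^2)$.
- Eliminating block 2 and running BAM on blocks 1 and 3 gives $(K,K^3,K^2)$.
- Eliminating blocks 2 and 3, with BAM as the inner solver, gives $(K,K^2,K^3)$.

The tree $1\to2$ and the one-node trees $2$ and $3$ show that $(K,K^2,K^2)\in\mathcal R$. Algorithm 1 therefore saves a factor of $K$ over each of the two nested schemes.

## 6 FEDERATED LEARNING APPLICATION

In the partially local model considered by Kovalev et al. [2025], $x$ is shared, $y$ collects the clients' private parameters, and a call of $\nabla_xf$ is a communication round. The function $F$ is the loss of the shared model after the clients have adapted to it.

Theorem 4.1 gives $\mathcal O(\sqrt{\kappa_F}\log\frac1\epsilon)$ rounds, with $\mathcal O(\sqrt{\kappa_F\kappa_y}\log\frac1\epsilon)$ local gradients per client. If every client has an objective of the form (1), these counts are $\mathcal O(\sqrt{\lambda/\mu}\log\frac1\epsilon)$ and $\mathcal O(\sqrt{L/\mu}\log\frac1\epsilon)$. They agree with the rates known for quadratic-penalty personalization [Hanzely et al., 2020], but our method does not need the coupling to be explicit. By Corollary 5.3, in this oracle model a partial saving in communication costs as much local work as the full saving.

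## 7 DISCUSSION

We have determined when eliminating a block pays off in strongly convex min-min problems, for any fixed number of blocks. Our constants are large and grow quickly with $n$, and we make no claim about practical running time.

Some lower limit on the $k_{i|S}$ is necessary in Theorem 5.1. Suppose that $n=2$, $f\in C^2$ and $\kappa_F=\kappa_G=\kappa<2$. Both diagonal blocks of $I-(\nabla^2f)^{-1}\succeq0$ are then at most $(1-1/\kappa)I$. Hence $(\nabla^2f)^{-1}\succeq(2/\kappa-1)I$, however large the declared $\kappa_x$ and $\kappa_y$ are.

Two questions remain open. One is the sharp dependence on $n$. The other is the effect of also knowing that a block is more strongly convex, when the others are fixed, than Assumption 1.1 guarantees.

## A PROOFS

### Proof of Lemma 2.1

Define the state of a node as its label together with the smallest capped price on the path to it. There are at most $n^2$ states. If a node and one of its descendants have the same state, replace the subtree of the node by the subtree of the descendant. The tree becomes smaller, and its cost does not increase because all weights are at least one. So it suffices to consider the finitely many trees of height at most $n^2$.

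If $p\ge c_i$, capping does not change the smallest price on any path from the root. If $p\le c_i$, the root has the largest possible capped price $p$. The one-node path then costs $k_{i|S}\,p$, and every other path costs $k_{i|S}$ times its cost within a child subtree. This gives (2). □

### Proof of Lemma 2.2

*Step 1: an inequality for the conjugate.* Let $k_{j|S}<\infty$, $g=\nabla f(x)$ and $g'=\nabla f(x')$, and suppose that $g_S=g'_S=a$. The convex function $f_{S,a}$ has gradients $g_{-S}$ and $g'_{-S}$ at $x_{-S}$ and $x'_{-S}$. In particular, $f_{S,a}-\langle g_{-S},\cdot\rangle$ is minimized at $x_{-S}$. A gradient step for this function in block $j$, taken from $x'_{-S}$, shows that

$$f_{S,a}(x'_{-S})-f_{S,a}(x_{-S})-\langle g_{-S},x'_{-S}-x_{-S}\rangle\ge\frac{\|g_j-g'_j\|^2}{2k_{j|S}^2}.$$

Add the same inequality with the two points exchanged. The conjugate $f^*$ is finite and $1$-smooth, and $\nabla f^*$ is the inverse of $\nabla f$. Hence

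$$\langle\nabla f^*(g)-\nabla f^*(g'),g-g'\rangle\ge k_{j|S}^{-2}\|g_j-g'_j\|^2\qquad\text{whenever }(g-g')_S=0.$$

This condition is invariant under translations, so it survives convolution of $f^*$ with a smooth, compactly supported probability density.

Let $H$ be the Hessian of such a convolution at any point. Then $0\preceq H\preceq I$, and $\|u_j\|\le k_{j|S}\|u\|_H$ whenever $u_S=0$. For an arbitrary $u$, apply this to $u$ with its blocks in $S$ set to zero. The triangle inequality gives

$$\|u_j\|\le k_{j|S}\Big(\|u\|_H+\sum_{l\in S}\|u_l\|\Big). \tag{5}$$

*Step 2: induction over trees.* Put $p=c_i$ and $E=(\|u\|_H^2+\|u_J\|_T^2)^{1/2}$. We claim that every tree with root label $j$, height $\ell$ and finite capped cost $W$ satisfies

$$\|u_j\|\le n^\ell WE/p.$$

If $j<i$, then $\|u_j\|\le E/\sqrt{\tau_j}\le V_jE/p$, and $V_j=V_j(p)\le W$. If $j\ge i$, let $S$ be the set of labels of the root's children. Since $|S|\le n-1$, inequality (5), induction on $\ell$ and (2) give

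$$\|u_j\|\le k_{j|S}\Big(p+n^{\ell-1}\sum_{l\in S}W_l\Big)\frac Ep\le n^\ell\,\frac{WE}p.$$

This also covers the base case $S=\varnothing$. An optimal tree from Lemma 2.1 now yields $\|u_i\|^2\le\Lambda_i(\|u\|_H^2+\|u_J\|_T^2)$.

For arbitrary $x,x'$, take $u=\nabla f(x)-\nabla f(x')$ and integrate the last inequality along the segment between the two gradients. As the support of the density shrinks to zero, the integral of $\|u\|_H^2$ tends to $\langle u,x-x'\rangle$. This proves (3). □

### Proof of Lemma 2.3

Let $T'=\operatorname{diag}(T,\tau I)$, $v=g^1-g^0$, $u=g^2-g^1$ and $e^r=g_J^r+T^{-1}(w^r-z)_J$. By (4),

$$\|e^1\|_T\le\tfrac15\|v_J\|_T,\qquad\|e^2\|_T\le\tfrac15\|u_J\|_T.$$

The difference $w^2-w^1$ equals $T(e^2-e^1-u_J)$ on $J$, equals $-\tau v_i$ on block $i$, and vanishes elsewhere. Therefore

$$Q:=\langle\nabla f(w^2)-\nabla f(w^1),w^2-w^1\rangle+\|u_J\|_T^2=\langle u_J,T(e^2-e^1)\rangle-\tau\langle u_i,v_i\rangle.$$

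Convexity gives $\|u_J\|_T^2\le Q$, and (3) gives $\tau\|u_i\|^2\le Q/25$. Hence

$$Q\le\tfrac15Q+\tfrac15\sqrt Q\left(\|v_J\|_T+\sqrt\tau\|v_i\|\right)\le\tfrac15Q+\tfrac{\sqrt2}5\sqrt Q\,\|v\|_{T'},$$

so $Q\le\frac18\|v\|_{T'}^2$. It follows that $\|u\|_{T'}^2\le\frac{26}{25}Q\le\frac14\|v\|_{T'}^2$, and so

$$\|g^2-h\|_{T'}=\|u+v\|_{T'}\ge\tfrac12\|v\|_{T'}.$$

For the output $(w^2,g^2)$, the vector on the left of (4) is $(e^2,u_i)$. Its squared $T'$-norm is at most $\frac2{25}Q\le\frac1{100}\|v\|_{T'}^2\le\frac1{25}\|g^2-h\|_{T'}^2$. □

### Proof of Theorem 3.1

*Step 1: the routine* Step. Let $w=\mathrm{Step}(\psi,v)$, $d=v-w$ and $w^*=\arg\min\psi$. With $g,h$ as in that routine, put $y=g-h$. The oracle guarantees $\|y-d\|\le\frac15\|y\|$, so $\|y-d\|\le\frac14\|d\|$. Since $\nabla\psi(w)=y-\lambda d$ and $\lambda\le\frac14$, we get $\|\nabla\psi(w)-d\|\le\frac12\|d\|$. Consequently,

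$$\langle\nabla\psi(w),v-w\rangle\ge\tfrac12\|\nabla\psi(w)\|^2,\qquad\|v-w\|\le2\|\nabla\psi(w)\|. \tag{6}$$

Together with $\langle\nabla\psi(w),w-w^*\rangle\ge0$, this implies

$$\|\nabla\psi(w)\|\le2\|v-w^*\|,\qquad\|v-w\|\le4\|v-w^*\|. \tag{7}$$

*Step 2: the routine* Acc. Mark updated variables by a plus sign. Put $v=(sw+au)/s^+$ and $q=\nabla\psi(w^+)$, and note that $s^+=a^2$. Convexity and (6) give

$$\begin{aligned}s^+(\psi(w^+)-\psi(w^*))-s(\psi(w)-\psi(w^*))&\le s^+\langle q,w^+-v\rangle+a\langle q,u-w^*\rangle\\&\le-\tfrac{a^2}2\|q\|^2+a\langle q,u-w^*\rangle\\&=\tfrac12\|u-w^*\|^2-\tfrac12\|u^+-w^*\|^2.\end{aligned}$$

Each update increases $\sqrt s$ by at least $\frac12$, so $s\ge K^2/4$ at the end. Summing and using $\lambda$-strong convexity, we find that Acc multiplies the distance to $w^*$ by at most $2/(K\sqrt\lambda)$.

*Step 3: accumulated regularization.* Each $\psi_r$ has the required form with $\lambda=\lambda_r$, and $\frac1{16}<\lambda_m\le\frac14$. Let $(z,h)$ now denote the input of Algorithm 2, and put

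$$w_r^*=\arg\min\psi_r,\qquad R=\|z-t^2h-w_0^*\|,\qquad\Delta_r=8^{-r}R/384.$$

Adding $\psi_r(w_r^*)\le\psi_r(w_{r-1}^*)$ and $\psi_{r-1}(w_{r-1}^*)\le\psi_{r-1}(w_r^*)$ gives $\|w_{r-1}-w_r^*\|\le\|w_{r-1}-w_{r-1}^*\|$. By Step 2 and induction,

$$\|w_r-w_r^*\|\le\Delta_r,\qquad\|w_{r+1}-w_r\|\le\tfrac98\Delta_r.$$

By (7), the output satisfies $\|\nabla\psi_m(w)\|\le2\Delta_m$ and $\|w-w_m\|\le4\Delta_m$. Downward induction gives $\|w-w_r\|\le4\Delta_r$ for all $r\le m$. Since $\nabla\psi_0(w)=\nabla\psi_m(w)-\sum_{r<m}3\lambda_r(w-w_r)$, we obtain

$$\|\nabla\psi_0(w)\|\le2\Delta_m+12\sum_{r<m}\lambda_r\Delta_r\le32\sum_{r\le m}\lambda_r\Delta_r\le\frac{\lambda_0R}6.$$

*Step 4: the error condition.* Let $g=\nabla\phi(w)$ and $g^*=\nabla\phi(w_0^*)=\lambda_0(z-w_0^*)$. Then $\|g^*-h\|=\lambda_0R$. The two terms of

$$\nabla\psi_0(w)=(g-g^*)+\lambda_0(w-w_0^*)$$

have a nonnegative inner product, so $\|g-g^*\|\le\lambda_0R/6$. Thus $\|g-h\|\ge\frac56\lambda_0R$, and

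$$\|g+t^{-2}(w-z)\|=\|\nabla\psi_0(w)\|\le\tfrac15\|g-h\|.$$

This is (4) for the stepsize matrix $t^2I$. The number of calls of $\mathcal P$ is at most $768t+16t+m+2\le800t$. □

### Proof of Theorem 4.1

Since $V\ge V_n\ge c_n$, every factor $\beta c_{i+1}/c_i$ is at least $2$. We show by induction that $\mathcal P_i$ is an oracle on $\{1,\dots,i\}$ with stepsizes $\tau_j\ge(c_{i+1}/V_j)^2$, and that one call costs at most $(3200\beta)^ic_{i+1}$.

The case $i=0$ is trivial. Assume the claim for $i-1$. Lemma 2.2 gives (3), and the new stepsize $\tau=c_i^2/(\beta^2V_i^2)$ satisfies $\tau\Lambda_i=1/25$. By Lemma 2.3, Extend produces an oracle with $\tau_j\ge c_i^2/(\beta^2V_j^2)$ for all $j\le i$. Its cost is at most

$$2\big((3200\beta)^{i-1}+1\big)c_i\le4(3200\beta)^{i-1}c_i.$$

Theorem 3.1 with $t=\beta c_{i+1}/c_i$ completes the induction.

In particular, $\mathcal P_n$ has $T\succeq4I$. For $(w,g)=\mathcal P_n(z,0)$, condition (4) and convexity give

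$$\tfrac{16}5\|g\|^2\le\tfrac45\|g\|_T^2\le\langle g,z-w\rangle\le\langle g,z-x^*\rangle.$$

By strong convexity, $\|w-x^*\|\le\|g\|\le\frac5{16}\|z-x^*\|$. Since $\frac5{16}<e^{-1}$, the theorem follows. □

### Proof of Theorem 5.1

*Step 1: normalization.* Scale the prices so that $c_1=1$. Round each price down to a power of two, which does not increase the cost of any run. From now on $c_i$ denotes the rounded price.

Let $\bar V_i(p)$ and $\bar V$ be the tree values for the rounded prices and the weights $\bar k_{i|S}=k_{i|S}/\sqrt{2n}\ge1$. By Lemma 2.1, optimal trees for these data have height at most $n^2$, so $\bar V\ge\frac12(2n)^{-n^2/2}V$. It therefore suffices to treat methods of cost at most

$$B=\left\lfloor\tfrac14\bar V\log\tfrac1\epsilon\right\rfloor.$$

*Step 2: the operators.* For square-summable sequences $w=(w_t)_{t\ge0}$ and $p\in P=\{c_1,\dots,c_n\}$, define

$$(D_pw)_t=\frac{w_t-w_{t+p}}{2p},\qquad A_iw=\big(\bar V_i(p)D_pw\big)_{p\in P,\ p\le c_i},\qquad Aw=(A_iw)_{i\le n}.$$

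We have $p\|D_pw\|\le\|w\|$. If $p'$ divides $p$, then $D_pw$ is an average of left shifts of $D_{p'}w$, so $\|D_pw\|\le\|D_{p'}w\|$. For any $j$, take $p'=\min\{p,c_j\}$. Lemma 2.1 gives $\bar V_j(p)=\bar V_j(p')$, and hence $\bar V_j(p)\|D_pw\|\le\|A_jw\|$.

For $p\le c_i$, formula (2) now yields

$$\bar V_i(p)\|D_pw\|\le\bar k_{i|S}\max\{\|w\|,\ \max_{j\in S}\|A_jw\|\}.$$

Squaring and summing over at most $n$ values of $p$, we obtain

$$A_i^\top A_i\preceq\tfrac12k_{i|S}^2\,(I+A_S^\top A_S),\qquad\text{where }A_Sw=(A_jw)_{j\in S}. \tag{8}$$

*Step 3: a slowly decaying solution.* Let $\gamma>0$ solve

$$\sum_i\ \sum_{p\in P,\ p\le c_i}\bar V_i(p)^2\,\frac{\sinh^2(\gamma p/2)}{p^2}=1.$$

One of the coefficients $\bar V_i(c_i)$ equals $\bar V$, so $\gamma\le2/\bar V$.

Let $\bar w_t=e^{-\gamma t}$. For $t\ge p$ we have $(D_p^\top D_p\bar w)_t=-p^{-2}\sinh^2(\gamma p/2)\,\bar w_t$. Hence $b=(I+A^\top A)\bar w$ vanishes for $t\ge c_n$. The quadratic

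$$\tfrac12\|\xi\|^2+\tfrac12\|A^\top\xi-b\|^2 \tag{9}$$

has coordinates indexed by $\alpha=(i,p,t)$, and its minimizer is $A\bar w$.

Call the coordinates with $t\ge c_n+B$ the *tail*. Each $D_p\bar w$ is a multiple of $\bar w$, so the tail of $A\bar w$ has norm $e^{-\gamma(c_n+B)}\|A\bar w\|$. Since $c_n\le\bar V$ and $\epsilon<e^{-4}$,

$$\gamma(c_n+B)\le2+\tfrac12\log\tfrac1\epsilon<\log\tfrac1\epsilon.$$

Now restrict all sequences to $t<M$, where $M>c_n+B$. Each $D_p$ preserves this subspace, so (8) remains true for the restricted operators. The minimizer of (9) for the restricted operator is $\xi^*=Aw^M$, where $w^M$ is the projection of $\bar w$ onto the subspace in the norm defined by $I+A^\top A$. Since $w^M\to\bar w$, we may fix $M$ so that

$$\|\xi^*_{\rm tail}\|>\epsilon\|\xi^*\|. \tag{10}$$

From now on, $A$ is this finite matrix.

*Step 4: the random instance.* Replace each coordinate $\xi_\alpha$ by a vector $x_\alpha\in\mathbb R^d$. Block $i$ consists of all the vectors $x_{(i,p,t)}$. Draw independent uniform unit vectors $u_\alpha\in\mathbb R^d$, and let $(U\xi)_\alpha=\xi_\alpha u_\alpha$. The map $U$ is an isometry that preserves blocks.

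Fix an even $C^2$ function $\chi$ with $\chi=0$ on $[-1,1]$, $0\le\chi''\le1$, and $\chi''=1$ outside $[-2,2]$. For a small $\zeta>0$, define

$$r(x)=A^\top U^\top x-b,\qquad\sigma(x)=\zeta\sqrt{1+\|x\|^2},\qquad\Phi(r,\sigma)=\sigma^2\chi(r/\sigma),$$

$$f_U(x)=\frac{1+\sqrt\zeta}2\|x\|^2+\sum_{s<M}\Phi(r_s(x),\sigma(x)). \tag{11}$$

The flat region widens with $\|x\|$, which lets us handle unbounded queries. Below, constants in $\mathcal O(\cdot)$ may depend on $A,b,M,\chi$, but not on $\zeta,d,U,x$.

On each of the regions $r\ge2\sigma$ and $r\le-2\sigma$, the function $\Phi$ is a quadratic form. Its second derivatives are continuous functions of $r/\sigma$, and are therefore bounded. Moreover,

$$\Phi_{rr}\in[0,1],\qquad\Phi_r=r+\mathcal O(\sigma),\qquad\Phi_\sigma=\mathcal O(|r|+\sigma).$$

We also have $\|\nabla\sigma\|\le\zeta$, $\|\nabla^2\sigma\|\le\zeta/\sqrt{1+\|x\|^2}$ and $|r_s(x)|=\mathcal O(\sqrt{1+\|x\|^2})$. The chain rule gives

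$$\nabla^2f_U(x)=H_0+\sqrt\zeta\,I+\mathcal O(\zeta),\qquad H_0=I+UA\Theta A^\top U^\top,$$

where $\Theta=\Theta(x)$ is diagonal and $0\preceq\Theta\preceq I$. For small $\zeta$ it follows that

$$I\preceq\nabla^2f_U(x)\preceq\tfrac43\,(I+UAA^\top U^\top).$$

Eliminating the blocks in $S$ from $I+UAA^\top U^\top$ leaves, in block $i$, the Schur complement

$$I+U_iA_i(I+A_S^\top A_S)^{-1}A_i^\top U_i^\top.$$

By (8), this is at most $(1+\frac12k_{i|S}^2)I$. Schur complements are monotone in the matrix, and $\frac43(1+\frac12k^2)\le k^2$ when $k^2\ge4$. Thus $f_U$ satisfies both assumptions.

The same estimates and the optimality of $\xi^*$ in (9) give $\|\nabla f_U(U\xi^*)\|=\mathcal O(\sqrt\zeta)$. By strong convexity, the minimizer $x^*$ of $f_U$ satisfies

$$\|x^*-U\xi^*\|=\mathcal O(\sqrt\zeta). \tag{12}$$

*Step 5: what a method can learn.* Fix the random seed of the method. Define a frontier $\pi$ that starts at $c_n$ and increases by $c_i$ after each call to block $i$. It never exceeds $c_n+B$. Call $\alpha=(i,p,t)$ *hidden* while $t+p\ge\pi$.

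First run the method against a modified oracle that keeps only the terms $s<\pi$ of (11), and enforce the same budget. The returned value depends on $U$ only through $U^\top x$. The returned gradient in block $i$ is a combination of $x_i$ and of the vectors $u_{(i,p,t)}$ with $t<\pi$. Its coefficients also depend on $U$ only through $U^\top x$. None of these indices is hidden after the call, because $t+p<\pi+c_i$.

Fix $\alpha$ and condition on all the other random vectors. While $\alpha$ is hidden, the queries and the output depend on $u_\alpha$ only through the earlier products $\langle u_\alpha,x_\alpha\rangle$. There are at most $B+1$ such vectors $x_\alpha$. Orthonormalize them in order, and pad the list to length $B+1\le d$.

Given the products with the first $l$ vectors of this list, the remaining component of $u_\alpha$ is uniform on a sphere in their orthogonal complement. By induction, the $B+1$ products are distributed as the first $B+1$ coordinates of a uniform unit vector. Their sum of squares therefore has mean $(B+1)/d$.

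By Markov's inequality and a union bound over $\alpha$, the following event has probability at least $3/4$ once $d$ is large in terms of $\zeta,B,M,n$:

$$|\langle u_\alpha,x_\alpha\rangle|\le\zeta^2\|x_\alpha\|\quad\text{for every query or output }x\text{ and every }\alpha\text{ hidden at that time.} \tag{13}$$

Suppose that (13) holds, and let $s\ge\pi$. Then $b_s=0$, and $r_s(x)$ involves only indices of the form $(i,p,s)$ and $(i,p,s-p)$, all of which are hidden. So $|r_s(x)|=\mathcal O(\zeta^2)\|x\|\le\sigma(x)$ for small $\zeta$. The omitted terms of (11) therefore vanish, together with their gradients, at every query. On this event, the run against the true oracle coincides with the modified run.

*Step 6: the error.* Every tail index is still hidden when the output $\hat x$ is produced. For such an index, (13) gives

$$\|\hat x_\alpha-\xi_\alpha^*u_\alpha\|^2\ge\|\hat x_\alpha\|^2-2\zeta^2|\xi^*_\alpha|\,\|\hat x_\alpha\|+|\xi^*_\alpha|^2\ge(1-\zeta^4)|\xi_\alpha^*|^2.$$

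Together with (12), this yields

$$\|\hat x-x^*\|\ge\|\xi^*_{\rm tail}\|-\mathcal O(\sqrt\zeta),\qquad\|x^*\|\le\|\xi^*\|+\mathcal O(\sqrt\zeta).$$

Choose $\zeta$ small and then $d$ large. Neither choice depends on the method. By (10), we have $\|\hat x-x^*\|>\epsilon\|x^*\|$ with probability at least $3/4$. □

### Proof of Corollary 5.2

Take the prices $c_i=1/N_i$. Then $N\in\mathcal R$ means exactly that $V\le1$. In that case Theorem 4.1 bounds the cost by $C_n\log\frac1\epsilon$, so block $i$ is called at most $C_nN_i\log\frac1\epsilon$ times.

Conversely, a method attaining $N$ has cost at most $n\log\frac1\epsilon$. Theorem 5.1 then gives $V\le8n(2n)^{n^2/2}$. Since $V$ is homogeneous of degree one in the prices, $C_nN\in\mathcal R$ for a large enough $C_n$.

Finally, only trees of height at most $n^2$ matter. Membership in $\mathcal R$ is thus a combination, by "and" and "or", of boundedly many conditions of the form $N_j\ge\text{a product of weights}$. Such a set is a union of boundedly many orthants. □

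### Proof of Corollary 5.3

Write $k_x,k_y,k_F,k_G$ for the square roots of the four condition numbers. Every elimination tree is a path with alternating labels.

If $k_x>k_Fk_y$, replacing $k_x$ by $k_Fk_y$ leaves $V$ unchanged. Indeed, a leaf $x$ with the new weight can be expanded into $x\to y$ at no greater cost. The same holds for $k_y$, so we may assume both inequalities in the statement.

Under these inequalities, deleting the last node of a path with at least three nodes does not increase its cost. So only trees with one or two nodes matter. If $c_y\le c_x$, this gives

$$V_y=k_yc_y,\qquad V_x=\min\big\{k_xc_x,\ \max\{k_Fc_x,\ k_Fk_yc_y\}\big\}.$$

In this case we also have $k_Gk_xc_x\ge\max\{k_xc_x,k_yc_y\}$. Therefore

$$V=\min\big\{\max\{k_xc_x,k_yc_y\},\ \max\{k_Fc_x,k_Fk_yc_y\},\ \max\{k_Gk_xc_x,k_Gc_y\}\big\}.$$

By symmetry, the same formula holds when $c_x\le c_y$. Taking $c_x=1/N_x$ and $c_y=1/N_y$ shows that $\mathcal R$ is the union of the three stated orthants, and Corollary 5.2 completes the proof. □
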